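# Reaching the Kernel of a Supermodular Coalitional Game with Polynomially Many Bilateral Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *kernel* of a coalitional game describes the divisions of wealth at which the players' threats against one another are in balance. Stearns showed in 1968 that players who settle their disputes two at a time, largest demand first, converge to the kernel. In this paper, we consider supermodular (or "convex") games, whose kernel is a single point, the nucleolus, and we prove that bilateral bargaining can approach it in polynomial time. In every $n$-player supermodular game, and from every starting allocation, a simple rule for choosing pairs shrinks the distance to the kernel by a factor of $\varepsilon$ using $O(n^3(n\log n+\log(1/\varepsilon)))$ transfers. An arbitrary order of meetings also gives a polynomial bound, provided that every pair meets in each round of $L=\mathrm{poly}(n)$ meetings and each meeting settles a $1/L$ fraction of the demand. Some such care is necessary: in monotone supermodular games, Stearns's own rule can need exponentially many transfers, and so can full payment in a periodic order. We also show that the kernel of such a game can be exponentially ill-conditioned. Raising the value of the grand coalition by a factor of $1+2^{-\Omega(n)}$ can move a constant fraction of the total wealth.

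## 1 Introduction

A solution concept for coalitional games predicts how a group of players will divide the wealth that they create together. There are two computational tests of such a prediction. The first is whether a central authority can compute it. The second is whether the players can get there themselves, in a reasonable amount of time, through the behavior that motivated the concept.

The second test is especially apt for the *kernel* of Davis and Maschler [6], which is defined in terms of bargaining. Each player can threaten another by pointing to a coalition that she could form without him. If her best threat is better than his, then she can demand the payment that equalizes the two. A kernel allocation is one at which no demands remain. The definition suggests a process: choose two players, settle their dispute, and repeat. But a single payment changes the prospects of half of all coalitions, so settling one dispute can reopen many others.

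We study this process in *supermodular* games [20], in which a player is worth more to a larger coalition. Liben-Nowell, Sharp, Wexler, and Woods [12] compared the kernel and the Shapley value in these games. They showed that the Shapley value of a monotone supermodular game can be approximated by sampling but cannot be computed exactly with polynomially many queries, whereas the kernel can be found with the ellipsoid method. They attributed the difference to the robustness of the kernel, which depends on only $O(n^2)$ best threats.

Their discussion leads to two questions. Do best threats alone, with no ellipsoid method, lead to the kernel efficiently? And how robust is the kernel, quantitatively? We answer both.

### 1.1 Related Work: Transfer Schemes

Stearns [21] proved that repeatedly paying a largest demand converges to the kernel in every game. This process is also known as Maschler's scheme; see [17] for a recent account. Billera [5] studied a continuous-time version. These results do not give polynomial bounds.

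The closest algorithmic work is that of Faigle, Kern, and Kuipers [9]. They combine Maschler's scheme with the ellipsoid method to compute the kernel of a supermodular game in polynomial time. To our knowledge, no polynomial bound was known in general supermodular games for a process that uses transfers alone.

Rates have received more attention in exchange networks, where the underlying game is a matching game. Azar et al. [2] proved that edge-balancing dynamics converge. Bateni et al. [3] connected these dynamics to Stearns's scheme and left polynomial convergence open. Draief and Vojnović [8] found the rates on certain elementary graphs. Bayati et al. [4] showed that *damped* dynamics reach an $\varepsilon$-approximately balanced outcome in time polynomial in $1/\varepsilon$, using nonexpansiveness.

We also use damping in one of our two algorithms. Our analysis is different, and it bounds the distance to the solution. This distinction matters, because we will see allocations that are far from the kernel although all of their demands are exponentially small.

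### 1.2 Related Work: The Kernel of a Supermodular Game

Maschler, Peleg, and Shapley [14] proved that the kernel of a supermodular game consists of the nucleolus alone. Their proof passes to *reduced games* on smaller and smaller groups of players, and our Lemma 7 is a quantitative form of that idea. Maggiorano, Sosso, and Stauffer [13] recently used reduced games to give a centralized, combinatorial, strongly polynomial algorithm.

The nucleolus is a continuous function of the game [18]. A player can lose money when the value of the grand coalition rises [16], even in a supermodular game [11]. We are not aware of an earlier superpolynomial lower bound on the size of this effect in supermodular games. Our examples have a veto player, and the kernels of such games were studied by Arin and Feltkamp [1].

### 1.3 Our Results

Our main results (Theorems 11 and 12) give two ways to approach the kernel by bilateral transfers. Both apply to every supermodular game and every starting allocation. Neither needs strict supermodularity or any gap between the values of coalitions.

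- In *Algorithm Sweep*, demands are paid in full, and pairs with more at stake go first. The distance to the kernel shrinks by a factor of $\varepsilon$ within $O(n^3(n\log n+\log(1/\varepsilon)))$ transfers.
- In *Algorithm Cautious*, an adversary chooses the order of the meetings. If each pair meets once per round and settles a $1/\binom n2$ fraction of its demand, then $O(n^2(n\log n+\log(1/\varepsilon)))$ rounds suffice.

The two most obvious schemes fail, even in monotone supermodular games. Paying a largest demand can take $2^{\Omega(n)}$ transfers, however ties are broken (Theorem 14). Paying in full in a fixed periodic order that includes every pair can take just as long (Theorem 15).

Finally, although few coalitions determine the kernel, their values can be amplified exponentially. We give two monotone supermodular games that differ only on the grand coalition, by a factor of $1+2^{-\Omega(n)}$, and whose kernels differ by a constant fraction of the total wealth (Theorem 16). Thus the comparison in [12] is reversed when values must be estimated from samples. The Shapley value can still be approximated additively, but the kernel requires exponentially many samples (Corollary 17).

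Section 2 gives the definitions, and Section 3 develops the structure that we need. Sections 4, 5, and 6 contain the algorithms, the lower bounds, and the sensitivity results.

## 2 Model and Definitions

A game consists of a set $N$ of $n\ge2$ players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *supermodular* if $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all $S,T$, and *monotone* if $v(S)\le v(T)$ whenever $S\subseteq T$. A function is *submodular* if its negation is supermodular.

We write $x(S)=\sum_{i\in S}x_i$. An *allocation* is any $x\in\mathbb R^N$ with $x(N)=v(N)$. It is in the *core* if $x(S)\ge v(S)$ for all $S$. A coalition *splits* a set of players if it contains some but not all of them.

**Definition 1.** The *slack* of a coalition $S$ under an allocation $x$ is $f_x(S)=x(S)-v(S)$. For distinct players $i$ and $j$, let

$$\lambda_{ij}(x)=\min_{S:\,i\in S,\ j\notin S}f_x(S),\qquad \delta_{ij}=\frac{\lambda_{ji}-\lambda_{ij}}2,\qquad \sigma_{ij}=\frac{\lambda_{ij}+\lambda_{ji}}2 .$$

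The *best threat* of $i$ against $j$ is $-\lambda_{ij}$. We call $\delta_{ij}$ the *demand* of $i$ on $j$, and $\sigma_{ij}$ the *stake* of the pair.

**Definition 2.** A *transfer* between $i$ and $j$ with *fraction* $\theta\in[0,1]$ moves the amount $\theta\delta_{ij}(x)$ from $j$ to $i$. It is *full* if $\theta=1$. A transfer with *error* at most $\eta$ moves an amount within $\eta$ of $\theta\delta_{ij}(x)$. Transfers have no error unless we say otherwise.

Because $\delta_{ji}=-\delta_{ij}$, the order of the two players is immaterial. If $x$ is in the core, then payments between $i$ and $j$ trace out a chord of the core. The stake is half the range of those payments, and a full transfer moves to the midpoint of the chord [15].

**Theorem 3 (Maschler–Peleg–Shapley [14]).** *A supermodular game has exactly one allocation $\nu$ at which all demands are zero. This allocation lies in the core, is the only point of the kernel, and equals the nucleolus.*

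We refer to $\nu$ as the kernel.

**Lemma 4.** *Let $x'$ arise from $x$ by a transfer between $i$ and $j$ with fraction $\theta$. If $S$ splits $\{i,j\}$, then*

$$f_{x'}(S)\ge(1-\theta)f_x(S)+\theta\sigma_{ij}(x).$$

*Otherwise $f_{x'}(S)=f_x(S)$.*

*Proof.* If $i\in S$ and $j\notin S$, then the slack changes by $\theta(\sigma_{ij}-\lambda_{ij})$, and $\lambda_{ij}\le f_x(S)$. The case $j\in S$, $i\notin S$ is symmetric, and the last claim is immediate. □

In particular, transfers that start in the core stay there. Stearns caps each payment so that the payer $j$ keeps at least $v(\{j\})$. From a starting point in the core, that cap never binds.

## 3 The Levels of the Kernel

Throughout Sections 3 and 4, the game $v$ is supermodular, so each $f_x$ is submodular. We will sort the pairs of players into at most $n-1$ levels. The goal of this section is to show that each level has room to improve, up to an error that depends only on the earlier levels.

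Let $\ell_1<\dots<\ell_m$ be the distinct values among the numbers $\lambda_{ij}(\nu)=\lambda_{ji}(\nu)$. A pair has *level* $k$ if $\lambda_{ij}(\nu)=\ell_k$.

For distinct $i,p,j$, we have $\lambda_{ij}\ge\min(\lambda_{ip},\lambda_{pj})$, since a coalition that contains $i$ and omits $j$ either omits $p$ or contains $p$. Hence, for $0\le k\le m$, the relation "$i=j$, or $\{i,j\}$ has level greater than $k$" is an equivalence. We call its classes the *$k$-blocks*. The only $0$-block is $N$, and the $m$-blocks are singletons. Each of these partitions strictly refines the one before it, so $m\le n-1$.

A coalition is *$k$-aligned* if it is a union of $k$-blocks. It is *$k$-splitting* if it splits some $(k-1)$-block. We record two facts.

- A $k$-splitting coalition $S$ splits a pair of level at least $k$, so $f_\nu(S)\ge\ell_k$.
- If $\{i,j\}$ has level $k$, then any coalition that attains $\lambda_{ij}(\nu)$ is $k$-aligned. Otherwise its slack would exceed $\ell_k$.

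**Definition 5.** Let $x$ be an allocation, let $d=x-\nu$, and let $1\le k\le m$. The *deficit* $\Delta_k(x)$ is the least $\Delta\ge0$ such that $f_x(S)\ge\ell_k-\Delta$ for every $k$-splitting $S$. Let

$$e_k(x)=\max\{|d(A)|: A\text{ is }k\text{-aligned}\},\qquad r_k(x)=\Delta_k(x)+e_k(x),$$

and let $e_0=r_0=0$.

All of these quantities vanish at $\nu$. If $\{i,j\}$ has level $k$, then the two facts place both $\lambda_{ij}(x)$ and $\lambda_{ji}(x)$ in $[\ell_k-\Delta_k,\ \ell_k+e_k]$. Therefore

$$|\delta_{ij}(x)|\le r_k(x)/2. \tag{1}$$

We will use a theorem of Fujishige [10]. Let $G:2^B\to\mathbb R$ have $G(\emptyset)=0$, and suppose that $G$ satisfies the submodular inequality for all $X,Y$ with $X\cap Y\ne\emptyset$ and $X\cup Y\ne B$. If the polytope

$$\mathcal P(G)=\{y\in\mathbb R^B:\ y(B)=G(B),\ \ y(Y)\le G(Y)\text{ for all }Y\subseteq B\}$$

is nonempty, then it is a base polytope. In particular, $\widehat G(Y)=\max_{y\in\mathcal P(G)}y(Y)$ is submodular on all of $2^B$.

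Call a subset of $B$ *nontrivial* if it is neither empty nor $B$.

**Lemma 6.** *Let $F:2^B\to\mathbb R$ be submodular, and write $F_{ij}=\min\{F(Y):i\in Y,\ j\notin Y\}$. Let $u\in\mathbb R^B$ have $u(B)=0$. Suppose that $F(Y)\ge\mu$ and $F(Y)-u(Y)\ge\mu$ for every nontrivial $Y$. Then, for every nontrivial $Z$,*

$$u(Z)\le\sum_{i\in Z,\ j\in B\setminus Z}(F_{ij}-\mu).$$

*Proof.* Let $G=F-\mu$ on nontrivial sets, and let $G(\emptyset)=G(B)=0$. The polytope $\mathcal P(G)$ contains $0$ and $u$. Thus Fujishige's theorem applies, and $0\le\widehat G\le G$.

Since $\widehat G$ is nonnegative and submodular, both $\widehat G(X\cup Y)$ and $\widehat G(X\cap Y)$ are at most $\widehat G(X)+\widehat G(Y)$. Let $Y_{ij}$ attain $F_{ij}$. Then $Z=\bigcup_{i\in Z}\bigcap_{j\in B\setminus Z}Y_{ij}$, and so

$$u(Z)\le\widehat G(Z)\le\sum_{i,j}\widehat G(Y_{ij})\le\sum_{i,j}(F_{ij}-\mu).\qquad\square$$

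We would like to apply Lemma 6 inside a single block. The difficulty is that threats within one block recruit players from other blocks, whose individual payoffs may still be badly wrong. The next lemma shows that those individual errors do not matter.

Fix a $(k-1)$-block $B$ and an allocation $x=\nu+d$. For $Z\subseteq B$ and $i\in B$, define

$$F_x(Z)=\min_{Q\subseteq N\setminus B}f_x(Z\cup Q),\qquad u_i=d_i-\frac{d(B)}{|B|}.$$

Minimizing over some of the coordinates preserves submodularity [22], so $F_x$ is submodular. We also have $u(B)=0$, and $(F_x)_{ij}=\lambda_{ij}(x)$ for $i,j\in B$. On nontrivial subsets of $B$, we have $F_x\ge\ell_k-\Delta_k(x)$. In the rest of this section, write $\rho=n\,r_{k-1}(x)$.

**Lemma 7.** *For every nontrivial $Z\subseteq B$, we have $|F_x(Z)-F_\nu(Z)-u(Z)|\le\rho$.*

*Proof.* If $k=1$, then $B=N$ and the left side is zero. Suppose that $k\ge2$. Let $y$ be any allocation, and let $T$ be a coalition with $T\cap B=Z$ that splits some other $(k-1)$-block $B'$.

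Choose $i\in B$ and $j\in B'$, and let $A$ attain $\lambda_{ij}(\nu)$. This pair has level at most $k-1$. Hence $A$ is $(k-1)$-aligned, contains $B$, is disjoint from $B'$, and satisfies

$$f_y(A)\le\ell_{k-1}+e_{k-1}(y).$$

The coalition $T\cup A$ splits $B'$, and thus also splits the $(k-2)$-block that contains $B'$. Therefore $f_y(T\cup A)\ge\ell_{k-1}-\Delta_{k-1}(y)$. By submodularity,

$$f_y(T\cap A)\le f_y(T)+f_y(A)-f_y(T\cup A)\le f_y(T)+r_{k-1}(y).$$

The coalition $T\cap A$ still meets $B$ in $Z$. It splits neither $B'$ nor any $(k-1)$-block that $T$ left unsplit.

Start with a coalition that attains $F_y(Z)$, and repeat this step at most $n-2$ times. We obtain a $(k-1)$-aligned set $Q_y\subseteq N\setminus B$ with

$$f_y(Z\cup Q_y)\le F_y(Z)+(n-2)\,r_{k-1}(y).$$

Put $r=r_{k-1}(x)$. Each of $|d(Q_x)|$, $|d(Q_\nu)|$, and $|d(B)|$ is at most $r$. Taking $y=x$, and then $y=\nu$, gives

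$$F_x(Z)\ge f_x(Z\cup Q_x)-(n-2)r\ge F_\nu(Z)+d(Z)-(n-1)r,$$

$$F_x(Z)\le f_x(Z\cup Q_\nu)\le F_\nu(Z)+d(Z)+r .$$

The lemma follows because $|u(Z)-d(Z)|\le|d(B)|\le r$. □

We draw two consequences. The first is that the deficits control the distance to the kernel.

**Lemma 8.** *For every allocation and every $1\le k\le m$, we have $r_k\le\frac{n^2}2\Delta_k+\frac{n^3}2r_{k-1}$.*

*Proof.* In a $(k-1)$-block $B$, apply Lemma 6 to the function $F_\nu$, the vector $-u$, and $\mu=\ell_k-\Delta_k-\rho$. The hypotheses hold because, on nontrivial sets, $F_\nu\ge\ell_k\ge\mu$ and $F_\nu+u\ge F_x-\rho\ge\mu$.

If $Z\subseteq B$ is nontrivial and $k$-aligned, then every pair in $Z\times(B\setminus Z)$ has level exactly $k$. Using Lemma 6 for both $Z$ and $B\setminus Z$, we get

$$|u(Z)|\le\tfrac{|B|^2}4(\Delta_k+\rho).$$

This bound also holds for $Z=\emptyset$ and $Z=B$.

Now let $A$ be $k$-aligned. Summing over the $(k-1)$-blocks gives

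$$d(A)=\sum_Bu(A\cap B)+\sum_B\frac{|A\cap B|}{|B|}\,d(B).$$

The first sum has absolute value at most $\frac{n^2}4(\Delta_k+\rho)$. The second lies between the sum of the negative $d(B)$ and the sum of the positive $d(B)$, so it has absolute value at most $e_{k-1}$. Thus $r_k\le(\frac{n^2}4+1)\Delta_k+(\frac{n^3}4+1)r_{k-1}$, which suffices because $n\ge2$. □

The second consequence is the source of all progress. However a block is cut in two, the pairs across the cut have enough at stake to make up the deficit, apart from errors at earlier levels.

**Lemma 9.** *Let $Z$ be a nontrivial subset of a $(k-1)$-block $B$, and let $\mu\le\ell_k-\Delta_k(x)$. Then*

$$\sum_{i\in Z,\ j\in B\setminus Z}(\sigma_{ij}(x)-\mu)\ \ge\ \ell_k-\mu-\tfrac{n^3}2\,r_{k-1}(x).$$

*Proof.* Let $F=F_\nu+u$ and $c=\ell_k-\mu\ge0$. Form $u'$ from $u$ by adding $c$ to one player in $Z$ and subtracting $c$ from one player in $B\setminus Z$.

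On nontrivial sets, Lemma 7 gives $F\ge F_x-\rho\ge\mu-\rho$. We also have $F-u'\ge F_\nu-c\ge\mu$ on these sets. Apply Lemma 6 to $F$, $u'$, and $\mu-\rho$. Since $F_{ij}\le\lambda_{ij}(x)+\rho$, we get

$$u(Z)+c\le\sum_{i\in Z,\ j\in B\setminus Z}(\lambda_{ij}(x)-\mu+2\rho).$$

Exchanging the roles of $Z$ and $B\setminus Z$ gives the same inequality with $-u(Z)$ on the left and $\lambda_{ji}$ on the right. The average of the two inequalities is $c\le\sum(\sigma_{ij}(x)-\mu+2\rho)$, and the sum has at most $n^2/4$ terms. □

## 4 Algorithms to Reach the Kernel

The players do not know the levels, which appear only in our analysis. A transfer at level $k$ or later cannot increase $\Delta_k$. A transfer at an earlier level can increase it, but by (1) such a transfer is small once the earlier deficits are small. We therefore weight the levels geometrically. For a parameter $K\ge n^3$, let

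$$\Phi(x)=\max_{1\le k\le m}\frac{\Delta_k(x)}{K^k}.$$

Lemma 8 and induction on $k$ give

$$r_k(x)\le n^2K^k\,\Phi(x). \tag{2}$$

Each deficit is at most $\max_S|d(S)|=e_m=\|x-\nu\|_1/2$. Since $m\le n-1$ and $2n^2\le K$, it follows that

$$\Phi(x)\le\|x-\nu\|_1\le K^n\,\Phi(x). \tag{3}$$

The factor $K^n$ is large, but our algorithms decrease $\Phi$ geometrically, so only its logarithm affects their running times.

**Lemma 10.** *Suppose that $K\ge\max(n^3,2n^2L)$ and $\Phi(x^0)\le R$. Let $x^0,\dots,x^s$ arise from $s\le L$ arbitrary transfers, each with error at most $R$. For any level $k$, put*

$$D=K^kR,\qquad\beta=2n^2D/K,\qquad\mu=\ell_k-D-L\beta .$$

*(a) A transfer at a level below $k$ changes no slack by more than $\beta$.*

*(b) No transfer increases $\Delta_k$ by more than $\beta$. Hence every $k$-splitting coalition has slack at least $\mu$ throughout.*

*(c) For every $t$, every $(k-1)$-block $B$, and every nontrivial $Z\subseteq B$,*

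$$\sum_{i\in Z,\ j\in B\setminus Z}(\sigma_{ij}(x^t)-\mu)\ge(1-n^5/K)\,D.$$

*Proof.* We show by induction on $t$ that $\Phi(x^t)\le2R$, proving (a) and (b) for all $k$ along the way. Consider the transfer made at $x^t$. Its error is at most $R\le\beta/2$.

If its pair has level below $k$, then (1) and (2) bound its demand by $n^2K^{k-1}R=\beta/2$. This proves (a), and also (b) for such a pair.

If its pair has level at least $k$, then every coalition that splits the pair is $k$-splitting, so the stake is at least $\ell_k-\Delta_k(x^t)$. By Lemma 4, only the error can increase $\Delta_k$. This proves (b).

Consequently $\Delta_k(x^{t+1})\le D+L\beta\le2D$ for every $k$, which completes the induction. Part (c) now follows from Lemma 9, because $\ell_k-\mu\ge D$ and $r_{k-1}(x^t)\le2n^2D/K$. □

Our first algorithm uses only full transfers and has no parameters.

**Algorithm Sweep.** Repeat the following *sweep*. Put each player in a group of her own. While more than one group remains, find a pair of players in different groups whose current stake is largest, make a full transfer between them, and merge their groups.

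Each sweep consists of $n-1$ transfers. Ties may be broken arbitrarily.

**Theorem 11.** *In any supermodular game, and from any allocation $x^0$, the allocation $x$ obtained after $t$ sweeps satisfies*

$$\|x-\nu\|_1\le(4n^5)^n\,(1-2/n^2)^t\,\|x^0-\nu\|_1 .$$

*In particular, $O(n^3(n\log n+\log(1/\varepsilon)))$ transfers give $\|x-\nu\|_1\le\varepsilon\|x^0-\nu\|_1$.*

*Proof.* Take $K=4n^5$. By (3), it suffices to show that a sweep multiplies $\Phi$ by at most $1-2/n^2$. Let $R$ be the value of $\Phi$ when the sweep begins, fix $k$, and apply Lemma 10 with $L=n$. Then $n\beta=D/(2n^2)$. Define

$$\mu'=\mu+\frac{3D}{n^2}=\ell_k-D+\frac{5D}{2n^2}.$$

The sum in Lemma 10(c) is at least $3D/4$ and has at most $n^2/4$ terms. So, at every moment of the sweep, every cut of a $(k-1)$-block is crossed by a pair with stake at least $\mu'$.

Let the *opening* of the sweep be the longest initial run of transfers that are made at stakes of at least $\mu'$. We claim that, during the opening, every coalition that splits a group has slack at least $\mu'$. This is vacuous at the start. After a transfer between $i$ and $j$, the coalitions that split $\{i,j\}$ have slack at least $\mu'$, by Lemma 4. Any other coalition that splits a group also split a group before the merger, and its slack has not changed. This proves the claim.

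When the opening ends, each $(k-1)$-block lies inside one group. Otherwise some group would split a block. There would then be a pair in different groups with stake at least $\mu'$, and the opening would continue.

At that moment, every $k$-splitting coalition splits a group, and so $\Delta_k\le D(1-\frac5{2n^2})$. By Lemma 10(b), the rest of the sweep adds at most $n\beta$. The sweep therefore ends with $\Delta_k\le(1-2/n^2)K^kR$, for every $k$. □

Algorithm Sweep needs someone to compare the stakes. Our second algorithm needs no such coordination. It has an integer parameter $L\ge\binom n2$ and a parameter $0<\theta\le1/L$.

**Algorithm Cautious.** Proceed in *rounds*. A round is any sequence of at most $L$ meetings in which every pair meets at least once. At each meeting, the pair makes a transfer with any fraction between $\theta$ and $1/L$.

The order, the fractions, and any errors may all be chosen adaptively by an adversary.

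**Theorem 12.** *In any supermodular game, run Algorithm Cautious from any allocation $x^0$, with error at most $\eta\ge0$ in each transfer. The allocation $x$ obtained after $t$ rounds satisfies*

$$\|x-\nu\|_1\le(10n/\theta)^{2n}\,\max\big\{(1-\theta/4)^t\,\|x^0-\nu\|_1,\ \eta\big\}.$$

*In particular, if $\eta=0$, then $O(\theta^{-1}(n\log(n/\theta)+\log(1/\varepsilon)))$ rounds give $\|x-\nu\|_1\le\varepsilon\|x^0-\nu\|_1$.*

*Proof.* Take $K=(10n/\theta)^2$. Then $K\ge100n^2L^2\ge25n^4(n-1)^2$, so $n^5/K\le0.08$.

Consider one round, with allocations $y^0,\dots,y^s$, and put $R=\max\{\Phi(y^0),\eta\}$. By (3) and induction on the rounds, it suffices to prove that $\Phi(y^s)\le(1-\theta/4)R$. Fix $k$ and use the notation of Lemma 10. We have $L\beta\le\theta D/50$.

For a $k$-splitting coalition $S$, let $\gamma_a(S)=f_{y^a}(S)-\mu$, which is nonnegative. Put $q=1-1/L$. By Lemmas 4 and 10, every meeting satisfies

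$$\gamma_{a+1}(S)\ge q\,\gamma_a(S)-\beta. \tag{4}$$

If the meeting is between a pair $\{i,j\}$ of level at least $k$ that $S$ splits, then Lemma 4 gives the stronger inequality

$$\gamma_{a+1}(S)\ge q\,\gamma_a(S)+\theta\,(\sigma_{ij}(y^a)-\mu)-\beta. \tag{5}$$

Here $\sigma_{ij}(y^a)\ge\mu$, because every coalition that splits such a pair is $k$-splitting. Applying (4) to all of those coalitions shows that the stake cannot erode quickly:

$$\sigma_{ij}(y^a)-\mu\ge q^a(\sigma_{ij}(y^0)-\mu)-L\beta. \tag{6}$$

Now let $B$ be a $(k-1)$-block that $S$ splits, and let $Z=S\cap B$. For each pair in $Z\times(B\setminus Z)$, select one of its meetings in the round. Use (5) and (6) at the selected meetings, and use (4) at the others.

A gain made at time $a$ is multiplied by $q^{s-1-a}$ before the round ends. There are at most $L$ selected meetings, so

$$\gamma_s(S)\ge\theta q^{s-1}\sum_{i\in Z,\ j\in B\setminus Z}(\sigma_{ij}(y^0)-\mu)-\theta L\cdot L\beta-L\beta .$$

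We have $q^{s-1}\ge(1-1/L)^{L-1}\ge1/e$ and $\theta L\le1$. By Lemma 10(c), the sum is at least $0.92D$. Therefore

$$f_{y^s}(S)\ge\ell_k-D+\frac{0.92}e\,\theta D-3L\beta\ge\ell_k-(1-\theta/4)D .$$

This holds for every $k$ and every $k$-splitting $S$, as required. □

The same proof covers random meetings. Choose pairs independently and uniformly, and make exact transfers with fraction $\theta=1/L$, where $L=\lceil n(n-1)\ln n\rceil$. By a union bound, a run of $L$ meetings includes every pair with probability at least $1/2$. A run that misses a pair multiplies $\Phi$ by at most $1+\theta/50$, by Lemma 10(b). Each run therefore multiplies the expectation of $\Phi$ by at most $1-\theta/10$.

Each $\lambda_{ij}$ can be found by one submodular function minimization [19]. Thus the steps of both algorithms can be carried out in polynomial time, given an oracle for $v$.

## 5 Lower Bounds for Reaching the Kernel

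In this section, we show that supermodularity does not make every natural scheme fast. The choice of pairs in Algorithm Sweep cannot be replaced by the classical choice, and the small fractions in Algorithm Cautious cannot be replaced by full payment.

We use the following *layered games*, with $n=8h+2$ players for some $h\ge1$. There is an *owner* $*$ and a set $P$ of *workers*. Layer $0$ contains one worker, and each of the layers $1,\dots,h$ contains eight. We regard the owner as lying above every layer. For a worker $p$, let ${\downarrow}p$ consist of $p$ and all workers in lower layers. For $A\subseteq P$, let ${\downarrow}A=\bigcup_{p\in A}{\downarrow}p$.

Choose positive integers $(g_p)_{p\in P}$ that are constant on each layer, and put $a_p=g({\downarrow}p)$. Each worker $p$ has a project worth $g_p+a_p$. The team that it requires consists of $p$, all workers in higher layers, and the owner. Let $v_g(S)$ be the total worth of the projects whose teams lie in $S$.

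Each project defines a monotone supermodular game, so $v_g$ is monotone and supermodular. The project of the worker in layer $0$ requires all of $N$.

**Lemma 13.** *The kernel of $v_g$ is given by $\nu_p=a_p$ for $p\in P$, and $\nu_*=g(P)$. Let $x=\nu+d$ be an allocation with $\|d\|_1\le1$, and define the debt of a worker $p$ to be $b_p=(d_p+d({\downarrow}p))/2$. Then $x$ is in the core, and*

$$\delta_{qp}(x)=\begin{cases}b_p&\text{if $q$ lies above the layer of $p$,}\\ (b_p-b_q)/2&\text{if $q$ is in the layer of $p$.}\end{cases}$$

*Proof.* Let $\nu$ be the stated allocation. For $A\subseteq P$, we have

$$f_\nu(A)=a(A),\qquad f_\nu(N\setminus A)=g({\downarrow}A)+a({\downarrow}A\setminus A).$$

Hence a coalition that splits $\{p,*\}$ has slack at least $a_p$, with equality only for $\{p\}$ and $N\setminus{\downarrow}p$. A coalition that splits a pair of workers $\{p,q\}$ must split $\{p,*\}$ or $\{q,*\}$. Since $a_p$ increases strictly with the layer, there are two cases.

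- If $q$ lies above the layer of $p$, then $\lambda_{pq}(\nu)=\lambda_{qp}(\nu)=a_p$. These minima are attained only by $\{p\}$ and by $N\setminus{\downarrow}p$, respectively.
- If $p$ and $q$ share a layer, then $\lambda_{pq}(\nu)=a_p=a_q$. This minimum is attained only by $\{p\}$ and $N\setminus{\downarrow}q$.

All demands vanish, so $\nu$ is the kernel.

The slacks at $\nu$ are integers, and they are positive on nontrivial coalitions. Since $|d(S)|\le1/2$ for all $S$, the allocation $x$ is in the core, and each minimum at $x$ is attained among the coalitions just listed.

In the first case, $\lambda_{pq}(x)=a_p+d_p$ and $\lambda_{qp}(x)=a_p-d({\downarrow}p)$, so $\delta_{qp}=b_p$. In the second case, let $U$ be the sum of $d$ over the lower layers. Then

$$\lambda_{pq}(x)=a_p+d_p+\min\{0,\,-d_p-d_q-U\}.$$

The last term is symmetric in $p$ and $q$, so $\delta_{qp}=(d_p-d_q)/2=(b_p-b_q)/2$. □

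Define $z\in\mathbb Z^P$ by $z_p=2$ in layer $0$, and $z_p=-(-3)^{t-1}$ in layer $t\ge1$. By induction, the sum of $z$ over the layers $0,\dots,t$ is $2(-3)^t$. Therefore

$$z(P)=2(-3)^h,\qquad z_p+z({\downarrow}p)=\begin{cases}4&\text{in layer }0,\\0&\text{in every other layer.}\end{cases} \tag{7}$$

Thus a large step in the direction of $z$ creates almost no debt.

**Theorem 14.** *For $n=8h+2$, there is a monotone supermodular game with integer values at most $n^2$, and a core allocation at which one player's payoff differs from its kernel value by $1/6$, with the following property. Suppose that each step pays a largest demand in full, with ties broken in any way. After any number of steps up to $2^{h-1}$, that player's payoff still differs from its kernel value by at least $1/12$, and the largest demand is still at least $1/10$ of its initial value.*

*Proof.* Take $g_p=1$ for all $p$, so that each project is worth at most $n$. Start at $\nu+d$, where $d_p=z_p/(12\cdot3^h)$ for $p\in P$ and $d_*=-d(P)$. Then $|d_*|=1/6$ and $\|d\|_1<1/2$. By (7), the worker in layer $0$ has debt $\alpha=3^{-h}/6$, and all other debts are zero.

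We claim that, for as long as $\|d\|_1\le1$,

$$|b_p|\le(3/2)^t\,\alpha\quad\text{for every worker $p$ in layer }t. \tag{8}$$

By Lemma 13, the largest demand is $M=\max_p|b_p|$. A transfer within a layer replaces two debts by their average and changes no others, so it preserves (8).

Now consider a transfer between a worker $p$ in layer $t$ and a player $q$ above that layer. It pays a largest demand, so $M=|b_p|\le(3/2)^t\alpha$. It decreases $d_p$ by $b_p$ and increases $d_q$ by $b_p$. This clears the debt of $p$ and changes no other debt in the layers up to $t$. Each debt in a higher layer changes by $0$ or $\pm b_p/2$. Its new absolute value is thus at most $3M/2\le(3/2)^{t+1}\alpha$. This proves the claim.

By (8), each transfer moves at most $(3/2)^h\alpha=2^{-h}/6$. Inductively, the first $2^{h-1}$ transfers move at most $1/12$ in total. So $\|d\|_1<1/2+1/6$ and $|d_*|\ge1/12$ throughout.

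To bound the largest demand from below, let $U_t$ be the sum of $d$ over the layers $0,\dots,t$. The debt in layer $0$ is $U_0$, and the debts in layer $t\ge1$ sum to $U_t+3U_{t-1}$. Hence $|U_0|\le M$ and $|U_t|\le3|U_{t-1}|+8M$. It follows that

$$1/12\le|d_*|=|U_h|\le5\cdot3^hM,$$

and so $M\ge\alpha/10$. □

Our second example is the edge synergy game [7] on a path.

**Theorem 15.** *For $n=2h+1$, there is a monotone supermodular game, a core allocation $x^0\ne\nu$, and a fixed round in which each pair meets once or twice, such that $t$ rounds of full transfers end at distance exactly $(1-2^{-h})^{2t}\,\|x^0-\nu\|_1$ from the kernel.*

*Proof.* Place the players $0,\dots,2h$ on a path, and let $v(S)$ be twice the number of edges inside $S$. If each player is paid her degree, then the slack of $S$ is the number of edges that leave $S$. Every $\lambda_{ij}$ is then $1$, so this allocation is $\nu$.

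For $x=\nu+d$ and $1\le k\le2h$, let $y_k=d_0+\dots+d_{k-1}$. The edge $\{k-1,k\}$ contributes $1+y_k$ to $f_x(S)$ if $S$ contains only its left end. It contributes $1-y_k$ if $S$ contains only its right end, and $0$ otherwise. If all $|y_k|\le1$, then for $i<j$ we have

$$\lambda_{ij}=1+\min_{i<k\le j}y_k,\qquad\lambda_{ji}=1-\max_{i<k\le j}y_k .$$

A full transfer between $i$ and $j$ therefore subtracts from each of $y_{i+1},\dots,y_j$ the average of their maximum and minimum. This preserves the condition $|y_k|\le1$.

Suppose that $y_k=0$ for $k\le h$ and $y_k=M$ for $k>h$, where $0<M\le1$. For $s=1,\dots,h$, let player $h+s$ meet the players $0,1,\dots,h-1$, in that order. By induction on $s$, the first of these meetings subtracts $2^{-s}M$ and leaves

$$y_1=\dots=y_h=-(1-2^{-s})M,\qquad y_{h+c}=(1-2^{1-c}+2^{-s})M\quad(1\le c\le s).$$

The other $h-1$ meetings change nothing, since their extreme values are $\pm(1-2^{-s})M$.

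Next, let all pairs within $\{h,\dots,2h\}$ meet, with the adjacent pairs going last. This sets $y_{h+1},\dots,y_{2h}$ to zero and leaves the other coordinates unchanged.

The allocation is now the mirror image of the original one, with $M$ multiplied by $1-2^{-h}$. Complete the round with the mirror image of the meetings above. Every pair has met once or twice, and $d$ has been multiplied by $(1-2^{-h})^2$. Starting with $M=1$ proves the theorem. □

We leave open whether full transfers between uniformly random pairs converge in polynomial time in every supermodular game.

## 6 Sensitivity of the Kernel in Supermodular Games

When $\theta=1/\mathrm{poly}(n)$, Theorem 12 multiplies the error $\eta$ by $2^{O(n\log n)}$. This is optimal up to the logarithm in the exponent. The starting point in Theorem 14 is at constant distance from the kernel, and all of its demands are at most $3^{-h}/6$. Errors of that size can therefore prevent any money from moving.

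This need for precision comes from the kernel itself, and so it affects every algorithm.

**Theorem 16.** *For $n=8h+2$, there are monotone supermodular games $v$ and $v'$ that agree on every coalition other than $N$, with*

$$v(N)<v'(N)\le(1+3^{-h}/4)\,v(N),$$

*such that one player's kernel payoffs in the two games differ by at least $v(N)/36$.*

*Proof.* Let $g_p=3^t$ in layer $t$, and let $g'=g+z$. Both vectors consist of positive integers and are constant on layers. Take $v=v_g$ and $v'=v_{g'}$.

The worth of project $p$ changes by $z_p+z({\downarrow}p)$. By (7), only the project whose team is $N$ changes, and $v'(N)=v(N)+4$. By Lemma 13, the owner's kernel payoff changes by $z(P)=2(-3)^h$.

It remains to estimate $v(N)=g(P)+a(P)$. The sum of $g$ over the layers $0,\dots,t$ is at most $12\cdot3^t$, so $a_p\le5g_p$ for every $p$. Hence $v(N)\le6g(P)\le72\cdot3^h$. The projects of layer $h$ alone give $v(N)\ge16\cdot3^h$. Both claims follow. □

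When $h$ is odd, the owner *loses* this money as a result of the increase in $v(N)$. By contrast, each player's Shapley value rises by exactly $4/n$.

Coalition values are often known only approximately, or as the expected values in a random game. In either setting, the kernel cannot be estimated efficiently.

**Corollary 17.** *Consider monotone supermodular games with $n=8h+2$ players and values in $[0,1]$, and the task of estimating every kernel payoff to within $1/150$ with probability at least $3/4$.*

*(a) No algorithm can do this, with any number of queries, from an oracle that may have relative error $3^{-h}$.*

*(b) If the game is the mean of an unknown distribution over such games, then any algorithm needs more than $3^h$ independent samples in the worst case, even if each sample reveals an entire game.*

*Proof.* Divide the games of Theorem 16 by $2v(N)$. The owner's two payoffs then differ by at least $1/72$, so no answer is correct for both games. For (a), the oracle can answer according to the first game in either case.

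For (b), compare two distributions. One always returns the first game. The other returns the first game too, except that with probability $4/v(N)\le3^{-h}/4$ it doubles the value of $N$. This preserves monotonicity and supermodularity, and the mean is the second game.

With probability at least $3/4$, a run of at most $3^h$ samples from the second distribution shows only the first game. An algorithm that succeeds on the first distribution therefore fails on the second with probability at least $9/16$. □

The Shapley value has neither difficulty. The sampling algorithm analyzed in [12] averages marginal contributions over random orders of the players. An additive oracle error of $\eta$ changes each of its estimates by at most $2\eta$. In the sampling model, we can use a fresh game for each order. By linearity and Hoeffding's inequality, $O(\varepsilon^{-2}\log n)$ samples then estimate every Shapley value to within an additive $\varepsilon$, with probability at least $3/4$.

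## References

1. J. Arin and V. Feltkamp. The nucleolus and kernel of veto-rich transferable utility games. *International Journal of Game Theory*, 26:61–73, 1997.
2. Y. Azar, B. Birnbaum, L. E. Celis, N. R. Devanur, and Y. Peres. Convergence of local dynamics to balanced outcomes in exchange networks. In *Proc. 50th Symposium on Foundations of Computer Science*, 2009.
3. M. Bateni, M. Hajiaghayi, N. Immorlica, and H. Mahini. The cooperative game theory foundations of network bargaining games. In *Proc. 37th ICALP*, 2010.
4. M. Bayati, C. Borgs, J. Chayes, Y. Kanoria, and A. Montanari. Bargaining dynamics in exchange networks. *Journal of Economic Theory*, 156:417–454, 2015. arXiv:1004.2079.
5. L. J. Billera. Global stability in n-person games. *Transactions of the American Mathematical Society*, 172:45–56, 1972.
6. M. Davis and M. Maschler. The kernel of a cooperative game. *Naval Research Logistics Quarterly*, 12:223–259, 1965.
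7. X. Deng and C. Papadimitriou. On the complexity of cooperative solution concepts. *Mathematics of Operations Research*, 19(2):257–266, 1994.
8. M. Draief and M. Vojnović. Bargaining dynamics in exchange networks. arXiv:1202.1089, 2012.
9. U. Faigle, W. Kern, and J. Kuipers. On the computation of the nucleolus of a cooperative game. *International Journal of Game Theory*, 30(1):79–98, 2001.
10. S. Fujishige. Structures of polyhedra determined by submodular functions on crossing families. *Mathematical Programming*, 29:125–141, 1984.
11. T. Hokari. The nucleolus is not aggregate-monotonic on the domain of convex games. *International Journal of Game Theory*, 29:133–137, 2000.
12. D. Liben-Nowell, A. Sharp, T. Wexler, and K. Woods. Computing Shapley value in supermodular coalitional games. In *Proc. 18th COCOON*, 2012.
13. G. Maggiorano, A. Sosso, and G. Stauffer. Faster algorithms for the least-core value and the nucleolus in convex games. arXiv:2509.02380, 2025.
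14. M. Maschler, B. Peleg, and L. S. Shapley. The kernel and bargaining set for convex games. *International Journal of Game Theory*, 1:73–93, 1971.
15. M. Maschler, B. Peleg, and L. S. Shapley. Geometric properties of the kernel, nucleolus, and related solution concepts. *Mathematics of Operations Research*, 4(4):303–338, 1979.
16. N. Megiddo. On the nonmonotonicity of the bargaining set, the kernel and the nucleolus of a game. *SIAM Journal on Applied Mathematics*, 27:355–358, 1974.
17. H. I. Meinhardt. Polynomial-time algorithms for computing the nucleolus: An assessment. arXiv:2511.16517, 2025.
18. D. Schmeidler. The nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics*, 17:1163–1170, 1969.
19. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory B*, 80:346–355, 2000.
20. L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.
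21. R. E. Stearns. Convergent transfer schemes for N-person games. *Transactions of the American Mathematical Society*, 134:449–459, 1968.
22. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.
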